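# A primal network simplex algorithm with nearly quadratically many pivots for polynomially bounded integer data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orlin's primal network simplex algorithm solves a minimum cost flow problem with $n$ nodes and $m$ arcs in $O(\min(\log nC,\ m\log n))$ scaling phases of $O(nm)$ pivots each. Here $C$ bounds the costs if they are integers, and is $\infty$ otherwise. We improve this result in two ways for networks without parallel arcs. Our pivot rules are deterministic and, like Orlin's, never read the value of a supply, a finite capacity or a flow.

For integer data with supplies and finite capacities bounded by $U$, the "toll algorithm" takes $O(n^2\log^2 n\,\log nC\,\log nCU)$ pivots, however ties for the leaving arc are broken. For non-degenerate problems with real data, the "surcharge algorithm" takes $O(\min(\log nC,\ n\log(2m/n)))$ phases of $O(n(n+m_u))$ pivots each, where $m_u$ is the number of arcs of finite capacity.

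*Keywords:* Minimum cost flows; Network simplex; Pivot rules; Premultipliers; Strongly polynomial algorithms

## 1. Introduction

The primal network simplex algorithm is a standard method for minimum cost flow and transportation problems [1], although some of its natural pivot rules need exponentially many pivots [2]. Orlin [3] gave the first polynomial rule. His scaling premultiplier algorithm performs $O(\min(nm\log nC,\ nm^2\log n))$ pivots, and Tarjan [4] implemented it in $O(\log n)$ amortized time per pivot.

Orlin's rule is *oblivious*: it learns about the supplies and the finite capacities only by observing the outcomes of its pivots. Such a rule cannot first solve the problem by other means and then steer towards the answer. We know of no published oblivious rule with a better bound for general networks. In this paper we give two, for networks without parallel arcs.

1. For integer data, the *toll algorithm* performs $O(n^2\log^2 n\,\log nC\,\log nCU)$ pivots. When $C$ and $U$ are polynomial in $n$, this is $O(n^2\log^4 n)$ in place of $O(nm\log n)$.
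2. Under the non-degeneracy assumption of [3], the *surcharge algorithm* performs $O(n(n+m_u)\min(\log nC,\ n\log(2m/n)))$ pivots. For real data and $m=\Theta(n^2)$, the bound falls from $O(n^5\log n)$ to $O(n^4\log n)$. It falls to $O(n^3\log n)$ for uncapacitated problems, such as the transportation problem.

The second algorithm also improves the strongly polynomial running time of [4]. The first improves only the number of pivots, and only when $m/n$ grows faster than $\log^2 n\log nCU$.

Several related results should be mentioned. Nearly quadratic pivot bounds were known for the assignment problem [5,6]. The rules of [7,8] handle general networks, but allow pivots that increase the cost. Randomized shadow vertex rules apply to all totally unimodular programs, with bounds of higher degree [9]. The short walks of [10] and the pivot sequences of [11] are constructed from a known destination. Outside the simplex method, problems with polynomially bounded integer data can be solved in almost linear, and even nearly linear, time [12,13], and in $n^{2+o(1)}$ time by a randomized combinatorial algorithm [14].

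Our algorithms borrow the following ideas.

- Both analyses use Orlin's premultipliers.
- The toll algorithm has the outline of the cancel-and-tighten method of Goldberg and Tarjan [15]. Its tolls grow like the arc lengths of Garg and Könemann [16]. Admissibility thresholds that vary from arc to arc also appear in [14,17].
- Current arcs were treated as a balancing game in [18,19]. We balance them by short alternating paths, as in online assignment [20].
- The surcharges resemble prices in the auction algorithm [21].
- Discarding arcs of large reduced cost goes back to Tardos [22]. Least squares steps that skip irrelevant scales are due to Vavasis and Ye [23].

### 1.1. Notations and definitions

Let $G=(N,A)$ be a connected directed network with $n\ge2$ nodes and $m\ge n$ arcs. It has no loops and no two arcs with the same tail and head, so $m\le n^2$. Arc $e$ has a cost $c_e$ and a capacity $u_e\in(0,\infty]$, and $m_u$ arcs have finite capacity. The problem is to minimize $cx$ subject to

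$$\sum_{j:(i,j)\in A}x_{ij}-\sum_{j:(j,i)\in A}x_{ji}=b(i)\quad(i\in N),\qquad 0\le x\le u .$$

Finite lower bounds can be removed by translation. We assume that an optimal flow exists and that a feasible basis is given.

For integer costs, $C\ge1$ is an integer bound on their absolute values; otherwise $C=\infty$. For integer supplies and capacities, $U\ge1$ bounds every $|b(i)|$ and every finite $u_e$.

An arc may be traversed forwards at cost $c_e$ or backwards at cost $-c_e$. We write $(i,j)$ for an oriented arc and $(j,i)$ for the reversal of that same arc. For node potentials $\pi$, let $c^\pi_{ij}=c_{ij}-\pi_i+\pi_j$. We measure potentials by the seminorm $\|\pi\|=\max_i\pi_i-\min_i\pi_i$, so that $|c^\pi_e-c^{\pi'}_e|\le\|\pi-\pi'\|$.

### 1.2. Overview of the paper

Section 2 recalls the simplex pivot. Section 3 describes the way in which both algorithms select entering arcs. Section 4 analyzes the toll algorithm. Section 5 presents a scaling phase of the surcharge algorithm, and Section 6 bounds the number of phases.

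## 2. The network simplex algorithm

A *basis* $B$ consists of a spanning tree $T$ and a choice of a bound, $0$ or a finite $u_e$, for each non-tree arc. It determines a flow $x$, which is feasible for all bases that we consider. Its *simplex multipliers* $y$ satisfy $c^y_e=0$ on $T$, and are unique up to an additive constant. We write $T(v)$ for $T$ with every arc oriented towards node $v$.

**Definition 1.** The graph $G(B)$ contains both orientations of each tree arc, the forward orientation of each non-tree arc at $0$, and the backward orientation of each non-tree arc at its capacity.

Thus $G(B)$ contains the residual network of $x$. The basis is *optimal* if $c^y\ge0$ on $G(B)$, or equivalently if $G(B)$ has no negative cycle.

A *pivot* takes an *entering arc* $(k,l)\in G(B)$ with $c^y_{kl}<0$. Its *cycle* consists of $(k,l)$ and the path from $l$ to $k$ in $T(k)$. As much flow as possible, perhaps none, is sent around the cycle. An arc of the cycle that is left with no residual capacity is chosen as the *blocking arc* and becomes non-basic. It may be $(k,l)$ itself. We use the following observation throughout:

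*In a pivot, $G(B)$ gains the reversal of the entering arc, loses the blocking arc, and is otherwise unchanged.*

**Definition 2.** A pivot rule is *oblivious* if its entering arcs depend only on the graph, the costs, the set of arcs of finite capacity, and the bases visited so far.

## 3. Target potentials

Our algorithms keep a vector $p$ of *targets*. Some targets, but not all, may be $+\infty$.

**Definition 3.** A *top node* is a node $k$ that maximizes $y_k-p_k$. An arc $(k,l)\in G(B)$ is *guided by $p$* if $k$ is a top node, $p_l$ is finite, and $c^p_{kl}<0$.

**Lemma 1.** *A guided arc has $c^y_{kl}<0$. It is therefore a non-tree arc and may enter.*

**Proof.** We have $c^y_{kl}=c^p_{kl}-(y_k-p_k)+(y_l-p_l)\le c^p_{kl}<0$. □

A *guided sequence* is a sequence of consecutive pivots whose entering arcs are guided by vectors $p^1\le p^2\le\cdots$. Following [3], we call $z$ a vector of *premultipliers* for $T(v)$ if $c^z\le0$ on $T(v)$. We need premultipliers only in the analysis.

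**Lemma 2.** *For every guided sequence there are potentials $z^1,z^2,\dots$ with the following properties.*

*(a) Every arc of the cycle of pivot $t$ has $c^{z^t}\le0$.*

*(b) If $(k,l)$ enters at pivot $s$ and $t\ge s$, then $c^{z^t}_{kl}\le c_{kl}-p^s_k+p^t_l$.*

*In particular, as long as $c_{kl}-p^s_k+p^t_l<0$, the reversal $(l,k)$ lies on no pivot cycle.*

**Proof.** Let $T_t$ and $y^t$ be the tree and the multipliers before pivot $t$, and let $k_t$ be the tail of the entering arc. Normalize $y^t$ so that $\max_i(y^t_i-p^t_i)=0$. Let $z^t$ be the componentwise maximum of $y^1,\dots,y^t$.

Then $z^t$ is non-decreasing in $t$, and $y^t\le z^t\le p^t$, with equality at $k_t$. This proves (b). It also shows that the entering arc of pivot $t$ has $c^{z^t}<0$.

For (a), it remains to show that $z^t$ is a vector of premultipliers for $T_t(k_t)$. A tree arc $(i,j)$ has $c^z_{ij}=(z-y)_j-(z-y)_i$. Hence $z$ is a vector of premultipliers for $T(v)$ exactly when $z-y$ does not increase along the arcs of $T(v)$. The claim holds for $t=1$, since $z^1=y^1$.

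Assume the claim for $t$, and let $v$ be the tail of the blocking arc. The in-tree $T_{t+1}(v)$ arises from $T_t(k_t)$ by adding the entering arc and deleting the blocking arc. So $z^t$ is a vector of premultipliers for $T_{t+1}(v)$, and $z^t-y^{t+1}$ does not increase along its arcs. Neither does the positive part of this vector, which is $z^{t+1}-y^{t+1}$.

That positive part vanishes at $k_{t+1}$, and hence on the whole path from $k_{t+1}$ to $v$. Reversing the path gives $T_{t+1}(k_{t+1})$, and the claim follows for $t+1$. □

## 4. The toll algorithm

In this section the costs, supplies and finite capacities are integers. Bases may be degenerate.

Each arc carries a *toll* $w_e\ge0$, which applies to both of its orientations. The toll grows when the arc is pushed from one bound to the other while it is live, in the sense defined below. The algorithm also keeps potentials $\pi$, a scale $\varepsilon$, and a set $X$ of nodes that have not been *retired*.

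**Definition 4.** An arc $(i,j)\in G(B)$ is *admissible* if $c^\pi_{ij}<-w_{ij}-\varepsilon$. It is *live* if it is admissible and $i,j\in X$.

A node of $X$ may have one of its outgoing live arcs as its *current arc*. An arc stops being current when it stops being live.

**Definition 5.** Let $d_i$ be the number of live arcs leaving $i$. Let $f_j$ be the sum of $1/d_i$ over the live arcs $(i,j)$. Node $j$ is *full* if at least $2f_j$ current arcs enter it.

```
algorithm toll;
begin
  while B is not optimal do
  begin                                              {a round}
    π := 0;  w := 0;  ε := C;
    while ε > 1/(4n) do
    begin
      sweep;
      for s = 1,…,n, add (n − s)ε/n to the potential of the s-th node retired;
      ε := (1 − 1/(2n))ε;
    end;
  end;
end;

procedure sweep;
begin
  X := N;  no node has a current arc;
  while X ≠ ∅ do
    if some i ∈ X has d_i = 0 then retire i by deleting it from X
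    else if some k ∈ X has no current arc then assign(k)
    else begin
      let k maximize y_k − π_k over X;
      pivot on the current arc of k;
      if the blocking arc e was live and has entered in this sweep
        then w_e := 2w_e + ε;
    end;
end;

procedure assign(k);
begin
  find a shortest sequence of live arcs (k_1,l_1),…,(k_t,l_t) such that
    k_1 = k, the current arc of k_{s+1} enters l_s for each s < t,
    and l_t is not full;
  for s = 1,…,t, make (k_s,l_s) the current arc of k_s;
end;
```

Put $p_i=\pi_i$ for $i\in X$ and $p_i=\infty$ otherwise. The pivots of one sweep then form a guided sequence, so they are valid by Lemma 1.

An arc that joins $G(B)$ during a sweep is the reversal of an admissible arc, and so has $c^\pi>0$. Consequently the sets of admissible arcs and of live arcs can only shrink during a sweep. By Lemma 2, once an arc has entered, its reversal lies on no pivot cycle while the arc remains live.

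We first count the pivots in a sweep.

**Lemma 3.** *In assign, the required sequence exists and has $t\le1+\log_2n$. The procedure adds one to the number of current arcs entering $l_t$, and leaves this number unchanged at all other nodes.*

**Proof.** When *assign* is called, $d_i\ge1$ for all $i\in X$. Let $S_1=\{k\}$. Let $Y_s$ be the set of heads of live arcs leaving $S_s$. Let $S_{s+1}$ consist of $S_s$ and the tails of the current arcs entering $Y_s$. If all nodes of $Y_s$ are full, then

$$|S_{s+1}|\ge2\sum_{j\in Y_s}f_j\ge2|S_s| .$$

Hence some $Y_s$ with $s\le1+\log_2n$ contains a node that is not full.

In a shortest sequence the nodes $k_s$ are distinct. For $s<t$, node $l_s$ loses the current arc of $k_{s+1}$ and gains that of $k_s$. □

**Lemma 4.** *A sweep with $Q$ toll increases makes $O(n\log n+Q)$ calls of assign and $O((n\log n+Q)\log n)$ pivots.*

**Proof.** Each call of *assign* increases the number of current arcs by one. This number decreases only when a current arc is blocking or when its head is retired.

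A live blocking arc either was a tree arc at the start of the sweep or causes a toll increase. So at most $n-1+Q$ current arcs are lost by blocking.

Now consider retirements. For an arc $a=(i,j)$ that is initially live, let $\mu_a$ be the value of $1/d_i$ just before $a$ stops being live. Among the arcs leaving $i$, the $s$-th from last to stop being live has $\mu_a\le1/s$. Since $d_i\le 2n$, it follows that $\sum_a\mu_a\le n(1+\ln2n)$.

Since $d_i$ never increases, $f_j$ never exceeds the sum $F_j$ of $\mu_a$ over the arcs entering $j$. By Lemma 3, at most $1+2F_j$ current arcs enter $j$ at any time. So at most $n+2n(1+\ln2n)$ current arcs are lost by retirement. This bounds the number of calls.

An arc that has entered and is still live is still in the tree, because neither it nor its reversal has been blocking. By Lemma 1 it cannot enter again. Thus the number of pivots is at most the number of arcs that are ever made current, and Lemma 3 completes the proof. □

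We next consider a whole round.

**Lemma 5.** *During every sweep, and at the end of the round, each arc of $G(B)$ satisfies*

$$c^\pi_{ij}\ge-w_{ij}-2\varepsilon .\tag{1}$$

**Proof.** Inequality (1) holds when the round begins. A sweep preserves it, because tolls only grow and new arcs have $c^\pi>0$.

Consider the update that follows a sweep. If $(i,j)$ is admissible at the end of the sweep, it was admissible when $i$ was retired. So $j$ was retired before $i$, and the update increases $c^\pi_{ij}$ by at least $\varepsilon/n$. Any other arc of $G(B)$ has $c^\pi_{ij}\ge-w_{ij}-\varepsilon$ and loses at most $(n-1)\varepsilon/n$.

In both cases the new reduced cost is at least $-w_{ij}-2\varepsilon+\varepsilon/n$. This is (1) for the new scale. □

**Lemma 6.** *In one round, each toll is increased $O(\log n)$ times.*

**Proof.** Let $\varepsilon_0$ be the scale at the first increase of $w_e$. At that time $|c^\pi_e|\le2\varepsilon_0$, by (1). The later updates change $c^\pi_e$ by at most $\varepsilon_0\sum_{s\ge0}(1-1/(2n))^s=2n\varepsilon_0$ in total.

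After $s$ increases, $w_e\ge2^{s-1}\varepsilon_0$. Once this exceeds $(2n+2)\varepsilon_0$, neither orientation of $e$ can be admissible. □

Tolls may keep a round from reaching the optimum. The next lemma shows that the gain they prevent is at most twice the gain already made. Let $\operatorname{gap}(x)$ be $cx$ minus the optimal cost.

**Lemma 7.** *If a round starts with the flow $x$ and ends with $x'$, then $\operatorname{gap}(x')\le\frac23\operatorname{gap}(x)$. If $\operatorname{gap}(x)=0$, the round ends with an optimal basis.*

**Proof.** A pivot that sends $\delta$ units around a cycle $W$ lowers the cost by $\sum_{a\in W}\delta\cdot(-c^z_a)$, where $z$ is given by Lemma 2. All terms of this sum are non-negative.

Consider an increase of $w_e$, caused by the blocking arc $(k,l)$. This arc entered during the same sweep with residual capacity $u_e$, and has been live ever since. No flow has been sent along its reversal in that time. So $u_e$ is finite, and exactly $u_e$ units have been sent along $(k,l)$.

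By Lemma 2(b), each of these units was sent while $c^z_{kl}\le c^\pi_{kl}<-(w_e+\varepsilon)$. The corresponding terms therefore add up to at least $u_e(w_e+\varepsilon)$, which is $u_e$ times the increase of the toll. Different increases use different terms. Hence the final tolls satisfy

$$\sum_{e:\,w_e>0}u_ew_e\le cx-cx' .\tag{2}$$

At the end of the round $\varepsilon\le1/(4n)$. By (1), every simple cycle $W$ of $G(B)$ has $-c(W)\le w(W)+\frac12$. As $c(W)$ is an integer, this implies

$$-c(W)\le2w(W).\tag{3}$$

Let $x^*$ be optimal. Decompose $x^*-x'$ into flows on simple cycles of $G(B)$ that together use each arc $e$ to the extent $|x^*_e-x'_e|\le u_e$. By (3) and (2),

$$\operatorname{gap}(x')\le2\sum_{e:\,w_e>0}u_ew_e\le2\big(\operatorname{gap}(x)-\operatorname{gap}(x')\big).$$

This is the first assertion. If $\operatorname{gap}(x)=0$, then (2) gives $w=0$, and by (3) the graph $G(B)$ has no negative cycle. □

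These lemmas give our first main result.

**Theorem 1.** *Suppose that the network has no parallel arcs and that the data are integers. From any feasible basis, and for any choice of blocking arcs, the toll algorithm reaches an optimal basis in*

$$O(n^2\log^2n\,\log nC\,\log nCU)$$

*primal simplex pivots. The rule is deterministic and oblivious. Its number of arithmetic operations is $O(m)$ times this bound.*

**Proof.** A round has $O(n\log nC)$ sweeps and, by Lemma 6, $O(m\log n)$ toll increases. By Lemma 4 it has $O(n^2\log^2n\log nC+m\log^2n)$ pivots. The second term is absorbed by the first, since $m\le n^2$.

Basic flows are integral, with entries at most $(n+m)U$. The gap is therefore an integer, and initially it is at most $2m(n+m)CU$. By Lemma 7 there are $O(\log nCU)$ rounds.

Each iteration of a sweep takes $O(m)$ operations, if *assign* uses breadth first search. Finally, supplies, capacities and flows are used only in carrying out a pivot, and never in selecting one. □

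## 5. The surcharge algorithm

From now on the data may be real. As in [3], we make the following assumption.

**Non-degeneracy assumption.** In every feasible basis, each tree arc carries a flow strictly between its bounds.

This can be arranged by the usual symbolic perturbation of $b$, which amounts to starting from, and maintaining, a strongly feasible basis [3,24].

Fix an optimal basis, with tree $T^*$, flow $x^*$ and multipliers $\pi^*$. A *scaling phase* is one call of the procedure below. It receives a guess $q$ of $\pi^*$ and a radius $r>0$. It either locates $\pi^*$ to within $r/2$, or shows that $\pi^*$ is farther than $r$ from $q$.

The difference $h_l-p_l\ge0$ is a *surcharge* on arcs entering node $l$. It keeps too many uncapacitated arcs from entering the tree at the same node.

```
procedure refine(q, r);
begin
  ε := r/(4n);  p := q;  h := q;
  repeat
    let k be a top node with respect to p;
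    if some (k,l) ∈ G(B) has c_kl − p_k + h_l < 0 then
    begin
      pivot on (k,l);
      if this arc has infinite capacity then h_l := h_l + ε;
    end
    else begin                                       {raise k}
      p_k := p_k + ε;  h_k := max(h_k, p_k);
    end;
  until every node has been raised or some node has been raised 6n times;
  if every node has been raised then return p else report failure;
end;
```

Since $h\ge p$, the pivots of a phase form a guided sequence.

**Lemma 8.** *At all times, $\sum_l(h_l-p_l)\le(n-1)\varepsilon$.*

**Proof.** Fix a node $l$ and a value $\theta\in\{p_l,\,p_l+\varepsilon,\dots,h_l-\varepsilon\}$. The step that took $h_l$ from $\theta$ to $\theta+\varepsilon$ was not a raise, for otherwise $p_l$ would exceed $\theta$. So it was a pivot on an uncapacitated arc $(k,l)$, and $c_{kl}-p_k+\theta<0$ held at that time.

The target of $l$ has not exceeded $\theta$ since then. By Lemma 2, $(l,k)$ has not been blocking. Nor has $(k,l)$, whose residual capacity is infinite. So the arc has stayed in the tree ever since. Different pairs $(l,\theta)$ thus give different tree arcs. □

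**Lemma 9.** *A phase performs at most $13n(n+m_u)$ pivots. It can be implemented in $O(nm+n(n+m_u)\log n)$ time.*

**Proof.** There are at most $6n^2$ raises. Each pivot on an uncapacitated arc adds $\varepsilon$ to $\sum_lh_l$. By Lemma 8 there are at most $6n^2+n$ such pivots.

Suppose that a capacitated arc enters as $(k,l)$ and later enters again, in either orientation. Then $(l,k)$ lies on a pivot cycle no later than the second entry. By Lemma 2, node $l$ has been raised in between. So the arc enters at most $12n+1$ times, and the pivot bound follows.

When an arc $(i,j)$ joins $G(B)$, its reversal has just passed the test $c_{ji}-p_j+h_i<0$. As $h\ge p$, this gives

$$c_{ij}-p_i+h_j>0 .\tag{4}$$

Also, $h$ never decreases. Hence an arc leaving $k$ that has been rejected, or found absent from $G(B)$, need not be examined again until $k$ is raised. Scanning thus takes $O(nm)$ time.

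Dynamic trees find the blocking arc and update the flow in $O(\log n)$ amortized time [25]. Euler tour trees support the following operations within the same bound [4]: linking, cutting, reading or changing the value of a node, adding a constant to all values in a tree, and finding the extreme value in a tree. A pivot shifts $y$ by a constant on one side of the blocking arc, so these operations maintain $y-p$ and a top node. □

**Lemma 10.** *(a) If refine$(q,r)$ fails, then $\|\pi^*-q\|>r$.*

*(b) If it returns $p$, then $\|\pi^*-p\|\le r/2$ and $\|\pi^*-q\|\le2r$. Moreover, every arc of $G(B)$ then has $c^{\pi^*}>-r$.*

**Proof.** Once node $i$ has been raised, every arc $(i,j)\in G(B)$ satisfies

$$c^p_{ij}\ge-\varepsilon-(h_j-p_j).\tag{5}$$

Indeed, (5) says that $c_{ij}-p_i+h_j\ge-\varepsilon$. This holds after each raise of $i$, is preserved when $h_j$ grows, and holds for new arcs by (4).

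Next we claim that any node can reach any other along arcs of $G(B)$ with $c^{\pi^*}\le0$; compare [3, Lemma 8]. Let $S$ be the set of nodes reachable in this way from some node, and suppose that $S\ne N$.

The circulation $x^*-x$ uses only arcs of $G(B)$ whose reversals are residual for $x^*$, and these arcs have $c^{\pi^*}\le0$. So it does not leave $S$, and therefore it does not enter $S$. Thus $x=x^*$ on all arcs crossing the cut. One of them belongs to $T^*$. By non-degeneracy both of its orientations lie in $G(B)$, and they have $c^{\pi^*}=0$. This contradicts the definition of $S$.

Put $\gamma=\pi^*-p$. An arc $(i,j)$ with $c^{\pi^*}_{ij}\le0$ has $\gamma_j-\gamma_i\le-c^p_{ij}$. Take a simple path of such arcs in $G(B)$ from $v$ to $v'$, on which every node except possibly $v'$ has been raised. By (5) and Lemma 8,

$$\gamma_{v'}-\gamma_v\le2(n-1)\varepsilon<r/2 .\tag{6}$$

If the phase fails, some node $v$ has $p_v=q_v+3r/2$, and some node has not been raised. Follow a path as in the claim from $v$ towards that node, and stop at the first unraised node $v'$. Then (6) gives $(\pi^*_v-q_v)-(\pi^*_{v'}-q_{v'})>r$, which proves (a).

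If the phase succeeds, (6) holds for all pairs of nodes, so $\|\pi^*-p\|\le r/2$. Since $\|p-q\|\le3r/2$, we get $\|\pi^*-q\|\le2r$. Finally, (5) and Lemma 8 give $c^p\ge-r/4$ on $G(B)$, whence $c^{\pi^*}\ge-3r/4$. □

**Lemma 11.** *If the costs are integers, $O(\log nC)$ phases yield an optimal basis.*

**Proof.** Start with $q=0$ and $r=nC\ge\|\pi^*\|$. After each phase, replace $(q,r)$ by $(p,r/2)$. By Lemma 10 no phase fails. After a phase with $r\le1$, the integers $c^{\pi^*}_{ij}$ exceed $-1$ on $G(B)$, and so they are non-negative. □

## 6. The number of scaling phases

For real costs, the surcharge algorithm maintains a set $E\supseteq T^*$ of candidate arcs, initially $A$. The set serves only to choose $q$ and $r$; the phases still work on the whole network. We shall pay for the phases by a decrease in the number of spanning trees of $E$.

All arc sets in this section are connected and spanning. For such a set $F$, let $\tau(F)$ be its number of spanning trees. Let $\sigma_F$ be potentials that minimize $\sum_{e\in F}(c_e^{\sigma})^2$. For $e=(i,j)\in A$, let $\chi_e=\mathbf 1_i-\mathbf 1_j$, and let $L_F=\sum_{e\in F}\chi_e\chi_e^{\mathsf T}$. Let $R_F(e)$ be the effective resistance between the ends of $e$ when the arcs of $F$ are unit resistors.

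We use three classical facts [26]:

- a solution of $L_F\varphi=\chi_e$ has $\|\varphi\|=R_F(e)$;
- $R_F(e)$ does not increase when $F$ grows;
- $\tau(F+e)=\tau(F)(1+R_F(e))$ for $e\notin F$, and $\tau(F-e)=\tau(F)(1-R_F(e))$ for $e\in F$.

**Lemma 12.** *Let $F\subseteq F'$, and let $t=\tau(F')/\tau(F)$.*

*(a) For every $\pi$, $\ \|\sigma_F-\pi\|\le\sum_{e\in F}R_F(e)|c^\pi_e|$.*

*(b) For $\pi=\sigma_F$ and for $\pi=\sigma_{F'}$, $\ \|\sigma_{F'}-\sigma_F\|\le\sum_{e\in F'\setminus F}R_F(e)|c^\pi_e|$.*

*(c) $\sum_{e\in F'\setminus F}R_F(e)\le t-1$ and $\sum_{e\in F'\setminus F}R_{F'}(e)\le\ln t$.*

**Proof.** The normal equations read $\sum_{e\in F}c_e^{\sigma_F}\chi_e=0$. Hence $L_F(\sigma_F-\pi)=\sum_{e\in F}c^\pi_e\chi_e$, and (a) follows from the first fact. In the same way,

$$L_{F'}(\sigma_{F'}-\sigma_F)=\sum_{e\in F'\setminus F}c^{\sigma_F}_e\chi_e,\qquad L_F(\sigma_{F'}-\sigma_F)=\sum_{e\in F'\setminus F}c^{\sigma_{F'}}_e\chi_e .$$

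Together with $R_{F'}\le R_F$, these equations give (b).

For (c), note that $\tau(F)R_F(e)$ counts the spanning trees of $F'$ whose only arc outside $F$ is $e$. This gives the first inequality. For the second, delete the arcs of $F'\setminus F$ one at a time. Deleting $e$ multiplies $\tau$ by at most $1-R_{F'}(e)\le\exp(-R_{F'}(e))$. □

**Definition 6.** A set $F$ is *exact* if $c^{\sigma_F}=0$ on $F$. Its *size* is $\Psi(F)=\tau(F)(1+n/m)^{|F|}$.

A connected spanning subset of an exact set is exact. If an exact set $F$ contains $T^*$, then $\|\sigma_F-\pi^*\|=0$. Since $\tau(A)$ is at most the product of the node degrees,

$$0\le\ln\Psi(F)\le n\ln(2m/n)+n .\tag{7}$$

While $E$ is not exact, the algorithm performs a *stage*, which has three steps. Let $\alpha=1+2^{-11}$.

*Step 1 (guess).* Set $K=E$, and let $g$ be an arc of $K$ that maximizes $|c^{\sigma_K}_g|$. While $K-g$ is not exact and $\Psi(E)\le\frac{17}{16}\Psi(K-g)$, delete $g$ from $K$ and choose $g$ anew. Then put

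$$q=\sigma_K,\qquad a_e=|c^q_e|,\qquad M=a_g .$$

The set $K$ is never exact, so $M>0$. By the normal equations $c^{\sigma_K}$ is a circulation on $K$. Hence $g$ is not a bridge, and $K-g$ is connected.

*Step 2 (search).* Let $J=[0,nM]\cup\bigcup_{e\in E\setminus K}[a_e,\,na_e]$. Put $r_0=M/8$. As long as $J$ has an element greater than $r_i$, put $r_{i+1}=2\inf\{\xi\in J:\xi>r_i\}$. Give index $i$ the weight $\omega_i=D_i/r_i$, where

$$D_i=M+\sum_{e\in E\setminus K,\ a_e\le2r_i}R_K(e)\,a_e .$$

By the search described in Lemma 14, find an index $i$ such that *refine*$(q,r_i)$ has succeeded, and either $i=0$ or *refine*$(q,r_{i-1})$ has failed. Put $r=r_i$ and $s=\lceil\log_2(34/\omega_i)\rceil$.

*Step 3 (discard).* Put $q^0=q$ and $H_j=2r/2^j$. For $j=0,1,\dots$, let $E_j$ be the set of arcs $e\in E$ with $|c^{q^k}_e|\le H_k$ for all $k\le j$. If $E_j$ is exact or

$$\Psi(E)\ge\alpha^{s+j}\,\Psi(E_j),\tag{8}$$

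then replace $E$ by $E_j$ and end the stage. Otherwise let $q^{j+1}$ be the output of *refine*$(q^j,H_j)$.

We analyze the steps in turn. Let $\rho=\|\pi^*-q\|$.

**Lemma 13.** *Every arc of $E\setminus(K-g)$ has $a_e\ge M/2$. Moreover, $D_i-M\le r_i/8$ for all $i$, and $\sum_i\omega_i\le17$.*

**Proof.** We have $\tau(E)/\tau(K)\le17/16$. So Lemma 12(c) gives $\sum_{e\in E\setminus K}R_K(e)\le1/16$, and hence $D_i-M\le r_i/8$.

The radii at least double from one to the next. Therefore $\sum_iM/r_i\le16$, and the sum of $a_e/r_i$ over the radii $r_i\ge a_e/2$ is at most $4$. It follows that $\sum_i\omega_i\le16+4/16$.

Suppose that $e$ was deleted in Step 1 from a set $K'$, on which it had the largest absolute reduced cost $M'$. By Lemma 12(b), $\|\sigma_{K'}-q\|\le M'/16$. Hence $a_e\ge15M'/16$ and $M\le17M'/16$, so $a_e\ge M/2$. Finally, $a_g=M$. □

**Lemma 14.** *Step 2 needs at most $2s$ phases. If it finds an index $i\ge1$, then $\rho\ge r/2$.*

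**Proof.** Let $a^*$ be the largest $a_e$ on $T^*$. Since $c^{\pi^*}=0$ on $T^*$, we have $a^*\le\rho\le na^*$. As $T^*\subseteq E$, it follows that $\rho\in J$.

By Lemma 10(a), the phase with the last radius cannot fail. Also, failure at $r_{i-1}$ implies $\rho>r_{i-1}$, and hence $\rho\ge r_i/2$.

We use weighted bisection [27]. Keep an interval of indices, initially all of them, and let $j$ be its weighted median. Run the phases with radii $r_j$ and, if $j>0$, $r_{j-1}$, reusing any outcome obtained earlier.

- If $r_j$ fails, keep the indices of the interval above $j$.
- If both succeed and $j>0$, keep the indices of the interval below $j$.
- Otherwise stop with $i=j$.

The largest index of the interval is always a success or the last index. Its smallest index is always $0$ or follows a failure. So the interval never becomes empty.

Its weight is at least halved in each iteration but the last, and it always contains the final index $i$. Thus there are at most $1+\log_2(17/\omega_i)\le s$ iterations. □

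**Lemma 15.** *No phase of Step 3 fails, and every $E_j$ contains $T^*$. If $i=0$, then $s\le3$ and the stage ends with $j=0$. If $i\ge1$ and Step 3 is continued indefinitely, then (8) holds for some $j$.*

**Proof.** By Lemma 10 and induction, no phase fails and $\|\pi^*-q^j\|\le H_j$. Consequently $T^*\subseteq E_j$, and every $e\in E_j$ satisfies

$$a_e\le2r,\qquad|c^{\pi^*}_e|\le4r/2^j .\tag{9}$$

Suppose that $i=0$. Then $\omega_0\ge8$, so $s\le3$. Also $H_0=M/4$, so $E_0\subseteq K-g$ by Lemma 13. By the stopping rule of Step 1, either $E_0$ is exact or $\Psi(E)/\Psi(E_0)>17/16\ge\alpha^3$.

Now suppose that $i\ge1$ and that (8) never holds. Then $\ln(\tau(E)/\tau(E_j))<(s+j)/2048$ for all $j$. We bound the distances from $\sigma_{E_s}$ to $\pi^*$ and to $q$, and derive a contradiction.

By (9), an arc that lies in every $E_j$ has $c^{\pi^*}_e=0$. For $j\ge s$, Lemma 12(c) gives

$$\sum_{e\in E_j\setminus E_{j+1}}R_{E_s}(e)\le\sum_{e\in E_j\setminus E_{j+1}}R_{E_j}(e)\le\ln\frac{\tau(E)}{\tau(E_{j+1})}\le\frac{2j+1}{2048}.$$

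Since $s\ge1$, Lemma 12(a) and (9) yield

$$\|\sigma_{E_s}-\pi^*\|\le\sum_{j\ge1}\frac{4r}{2^j}\cdot\frac{2j+1}{2048}=\frac{20r}{2048}\le\frac r4 .$$

Let $F=K\cup E_s$ and $t=\tau(E)/\tau(E_s)$. By Lemma 12(b), (9) and Lemma 13,

$$\|\sigma_F-q\|\le D_i-M\le r/8 .$$

Every arc of $F\setminus E_s$ lies in $K$, and so has $|c^{\sigma_F}_e|\le M+(D_i-M)=D_i$. Parts (b) and (c) of Lemma 12 now give $\|\sigma_{E_s}-\sigma_F\|\le(t-1)D_i$.

Combining these three estimates with Lemma 14, we obtain

$$r/2\le\rho\le r/4+(t-1)D_i+r/8 .$$

Since $2^s\le68/\omega_i$, it follows that

$$t\ge1+\frac1{8\omega_i}\ge1+\frac{2^s}{544}\ge\Big(1+\frac1{544}\Big)^s\ge\alpha^{2s}.$$

So (8) holds for $j=s$, a contradiction. □

We can now prove our second main result.

**Theorem 2.** *Suppose that the network has no parallel arcs and that the problem is non-degenerate, with arbitrary real data. Let $\Lambda=\min(\log nC,\ n\log(2m/n))$. The surcharge algorithm reaches an optimal basis in $O(\Lambda)$ scaling phases, each of at most $13n(n+m_u)$ primal simplex pivots. The rule is deterministic and oblivious, and the total number of arithmetic operations is*

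$$O\big(\Lambda\,(nm+n(n+m_u)\log n)\big).$$

**Proof.** Lemma 9 bounds the pivots and the time of one phase. If the first term of $\Lambda$ is the smaller, the algorithm uses the phases of Lemma 11. Otherwise it performs stages until $E$ is exact.

By Lemmas 14 and 15, every stage ends, and it uses at most $2(s+j)$ phases. Every stage but the last ends with (8), and so uses at most $2\log_\alpha(\Psi(E)/\Psi(E_j))$ phases.

The last stage uses at most $6$ phases if $i=0$. If $i\ge1$, it ends no later than the first $j$ for which (8) would hold, and so uses at most $2\log_\alpha\Psi(E)$ phases. The total over all stages is therefore at most $2\log_\alpha\Psi(A)+6$. By (7), this is $O(n\log(2m/n))$.

When $E$ is exact, $q=\sigma_E$ equals $\pi^*$ up to a constant. If $c^q=0$ on $A$, every feasible basis is optimal. Otherwise run one more phase, with $r$ equal to the least positive value of $|c^q_e|$ on $A$. By Lemma 10 it succeeds and leaves $c^{\pi^*}>-r$ on $G(B)$. Hence $c^{\pi^*}\ge0$ on $G(B)$, and the basis is optimal.

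It remains to bound the work outside the phases. We maintain the inverse and the determinant of $L_E$ with one row and column removed. A rank one update deletes an arc and recomputes $\sigma$ and $\tau$ in $O(n^2)$ operations. Initialization and all deletions from $E$ thus take $O(n^2m)$ operations.

Step 1 works on a copy. It deletes at most $m/(16n)$ arcs, because $(1+n/m)^{|E\setminus K|}\le17/16$, and so it takes $O(nm)$ operations. Each interval in the definition of $J$ contains $O(\log n)$ of the numbers $r_i/2$. Hence the radii and their weights can also be computed in $O(nm)$ operations. Every stage contains a phase, so this work is within the stated bound. □
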